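# Sharp summability conditions on the step sizes of a multi-step method for triple hierarchical variational inequalities with a Hölder error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-step method of Ceng, Pang and Wen sweeps through equilibrium, inclusion, split feasibility and fixed point constraints with variable step sizes. We determine how much these step sizes may vary. We assume that a sweep satisfies a Hölder error bound with exponent $\theta>1$, uniformly in the step sizes, and that the two weights vary regularly and satisfy $\epsilon_n=o(\delta_n^\theta)$. The original boundedness hypothesis is kept, but no decay of the residuals is assumed. In this class, summability of the $q$th powers of the step size increments guarantees strong convergence if and only if

$$q\le \min\left\{\frac{2(\theta+1)}{3(\theta-1)},\ \frac4{\theta-1}\right\}.$$

In particular, bounded variation suffices exactly when $\theta\le5$. Increments of order $O(\epsilon_n^c)$ suffice exactly when $c\ge3(\theta-1)/(2\theta)$. The counterexamples lie in $\mathbb R^5$, and on them the method converges for every constant choice of step sizes in the prescribed range.

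**MSC:** 47H05; 47H09; 47J20; 47J25

**Keywords:** triple hierarchical variational inequalities; variable step sizes; bounded variation; Hölder error bound; resonance; strong convergence

## 1 Introduction

Four kinds of constraints are treated together in [1]:

- Generalized mixed equilibrium problems.
- Variational inclusions.
- Split feasibility problems.
- Fixed point problems for strict pseudocontractions.

We first put them in a common form.

**The constraints**

Each constraint is an inclusion $0\in Rx+Bx$ in a real Hilbert space $H$. Here $R$ is maximal monotone and $B$ is $\nu$-inverse strongly monotone ($\nu$-ism), that is, $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$.

For an equilibrium problem with data $\Theta,\varphi$ on $C$ as in [1, Proposition 2.4], the usual equilibrium resolvent is the resolvent of

$$Rz=\{w:\Theta(z,y)+\varphi(y)-\varphi(z)\ge\langle w,y-z\rangle\ \ \forall y\in C\},\qquad z\in C\cap\operatorname{dom}\varphi .$$

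For a consistent split feasibility problem $x\in C$, $Ax\in Q$, take $R=N_C$ and $B=A^*(I-P_Q)A$. For a $\xi$-strict pseudocontraction $T$, take $R=0$, $B=I-T$ and $\nu=(1-\xi)/2$. By Kirszbraun's theorem, $B$ may always be assumed to be defined on all of $H$.

**The triple hierarchical problem**

The next problem therefore contains [1, Problem 1.2].

**Problem 1.1** Let $m\ge2$, and suppose that

(i) $R_j$ is maximal monotone and $B_j:H\to H$ is $\nu_j$-ism for $1\le j\le m$, and $\Omega=\bigcap_j(R_j+B_j)^{-1}0$;

(ii) $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $0<\mu<2\eta/\kappa^2$, and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$;

(iii) $S:H\to H$ is nonexpansive, $V:H\to H$ is a $\rho$-contraction, $G_S=\mu F-\gamma S$ and $G_V=\mu F-\gamma V$;

(iv) $\Xi=\{z\in\Omega:\langle G_Sz,p-z\rangle\ge0\ \forall p\in\Omega\}$ is nonempty.

Find $x^*\in\Xi$ such that $\langle G_Vx^*,z-x^*\rangle\ge0$ for all $z\in\Xi$.

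Since $\tau\le\mu\eta$, the operator $G_S$ is monotone and $G_V$ is strongly monotone. Hence $x^*$ exists and is unique.

**Error bounds and variable step sizes**

Hierarchical selection by vanishing weights was studied by Cabot [2] and by Maingé and Moudafi [3]. Methods for the triple hierarchical problem were developed in [4–6]. The closest work is that of Ceng, Pang and Wen [1, Theorem 3.1], who proved strong convergence of Algorithm 3.1 below. Their assumptions include

$$\|x_n-Tx_n\|\ge\bar k\,d(x_n,\Omega)^\theta,\qquad \epsilon_n=o(\delta_n^\theta),\qquad \|x_n-y_n\|=o(\epsilon_n^2),\tag{1.1}$$

and, for each sequence $\{t_n\}$ of step sizes or relaxation parameters,

$$\sum_n\frac{|t_n-t_{n-1}|}{\epsilon_n}<\infty\quad\text{or}\quad|t_n-t_{n-1}|=o(\delta_n\epsilon_n^2).\tag{1.2}$$

The last assumption in (1.1) forces $G_Sx^*=0$ (Remark 3.1), and it cannot simply be deleted (Theorem 4.1(c)). We remove it by imposing the error bound on the whole sweep instead of on $T$. This is a uniform version of the Hölder regularity studied in [7].

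For a strongly monotone problem posed directly over $\Omega$, conditions like (1.2) can often be avoided by Maingé's technique [8]. For three levels, Shafiei, Kungurtsev and Marecek [9] obtain convergence and rates under error bounds, with fixed mappings. The recent two-level analyses in [10, 11] use a summability condition of Attouch–Czarnecki type. It is verified from lower bounds on pairings such as $\langle Bx,x-p\rangle$, rather than on residual norms. The distinction matters for rotations, whose residual can be large while the pairing is small. These works do not determine how much variation of the step sizes a residual error bound allows.

We answer this question under the error bound of Definition 2.1, for the weights of Definition 2.2, and with $\{Sx_n\}$ bounded as in [1]. The critical summability exponent for the increments is

$$q(\theta)=\min\left\{\frac{2(\theta+1)}{3(\theta-1)},\ \frac4{\theta-1}\right\}.\tag{1.3}$$

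Thus square-summable increments suffice exactly for $\theta\le2$, and summable increments exactly for $\theta\le5$. We also find the sharp pointwise bound on the increments.

The convergence proof applies the error bound to moving averages of the iterates. It borrows the averaging of monotonicity inequalities from nonlinear ergodic theory [12], together with Bernstein's inequality for band-limited sequences. In the counterexamples, three rotations almost cancel, and a small modulation of the step sizes brings the remaining rotation into resonance. The smooth modulation is modeled on Rabi's rotating field [13].

## 2 Preliminaries

We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant factor, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a sequence, $\Delta X_n=X_{n+1}-X_n$. Standard facts on projections and monotone operators can be found in [14].

Fix a compact box

$$\Sigma\subset\prod_{j<m}(0,2\nu_j)\times(0,2\nu_m]\times(0,1).$$

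For a *step vector* $s=(t_1,\dots,t_m,\beta)\in\Sigma$, define the *sweep*

$$W_s=\beta I+(1-\beta)U_m\cdots U_1,\qquad U_j=(I+t_jR_j)^{-1}(I-t_jB_j).$$

Every $U_j$ fixes the points of $\Omega$. With $x^0=x$ and $x^j=U_jx^{j-1}$, put

$$r_s(x)=\Big(\sum_{j=1}^m\|x^{j-1}-x^j\|^2\Big)^{1/2}.$$

**Definition 2.1** The sweeps satisfy an *error bound with exponent* $\theta$ if, for each bounded set, there is $\bar k>0$ such that

$$\|x-W_sx\|\ge\bar k\,d(x,\Omega)^\theta\tag{2.1}$$

for all $x$ in that set and all $s\in\Sigma$.

**Definition 2.2** Let $\theta>1$. Weights $\epsilon_n,\delta_n\in(0,1)$ are *$\theta$-admissible* if $\delta_n\to0$, $\epsilon_n=o(\delta_n^\theta)$, $\sum\epsilon_n\delta_n=\infty$, and

$$|\Delta\log\epsilon_n|+|\Delta\log\delta_n|=O(\epsilon_n\delta_n).$$

For example, $\epsilon_n=(n+2)^{-a}$ and $\delta_n=(n+2)^{-b}$ are $\theta$-admissible when $0<\theta b<a\le1-b$.

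A *window* is an integer interval $J=[n_0,n_1)$ with $\sum_J\epsilon_n\delta_n\le2$. Writing $\epsilon=\epsilon_{n_0}$ and $\delta=\delta_{n_0}$, we have on every window

$$\epsilon_n\asymp\epsilon,\quad\delta_n\asymp\delta,\quad|J|\lesssim\frac1{\epsilon\delta},\quad\sum_J|\Delta\epsilon_n|\lesssim\epsilon,\quad\sum_J|\Delta\delta_n|\lesssim\delta.\tag{2.2}$$

The critical size of an oscillation of the step vector will be

$$\Lambda_n=\big(\delta_n^{2\theta-1}/\epsilon_n\big)^{1/2}.$$

For $q>0$, put

$$Z_n(q)=\epsilon_n\delta_n^{\,1-(\theta-1)\max\{1,q\}}\Lambda_n^{-q}=\Big(\frac{\epsilon_n}{\delta_n^\theta}\Big)^{1+q/2}\delta_n^{\chi(q)},\tag{2.3}$$

where $\chi(q)=\theta+1-(\theta-1)(\max\{1,q\}+q/2)$. The function $\chi$ is strictly decreasing and vanishes at $q(\theta)$.

**Lemma 2.1** [15, Lemma 3.1] *For $0<\epsilon\le1$, the mapping $I-\epsilon\mu F$ is $(1-\epsilon\tau)$-Lipschitzian.*

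**Lemma 2.2** *The mappings $U_j$ and $W_s$ are nonexpansive. Let $x,y\in H$, $p\in\Omega$ and $s,s'\in\Sigma$. Put $u=x-W_sx$, $w=y-W_{s'}y$ and $r=r_s(x)$. Then, with constants depending only on $\Sigma$ and the $\nu_j$,*

(a) $\|W_sx-p\|^2\le\|x-p\|^2-c\,r^2$ *for some $c>0$, and* $\|u\|^2\lesssim r^2\lesssim\langle u,x-p\rangle$;

(b) $\langle w-u,x-y\rangle\lesssim|s-s'|\,\big(\langle u,x-p\rangle+r\|y-p\|\big)$.

*Proof* Let $y^j$ be the intermediate points of the sweep $W_{s'}$ from $y$. Put $a_j=x^{j-1}-x^j$, $b_j=y^{j-1}-y^j$, $a=\sum a_j$ and $b=\sum b_j$. We have $a_j/t_j-B_jx^{j-1}\in R_jx^j$, and similarly for $y$. Therefore

$$\Big\langle\frac{t_j'}{t_j}a_j-b_j,x^j-y^j\Big\rangle\ge t_j'\langle B_jx^{j-1}-B_jy^{j-1},x^j-y^j\rangle\ge-\frac{t_j'}{4\nu_j}\|a_j-b_j\|^2.$$

It follows that

$$\|x^{j-1}-y^{j-1}\|^2-\|x^j-y^j\|^2\ge\Big(1-\frac{t_j'}{2\nu_j}\Big)\|a_j-b_j\|^2+2\Big(1-\frac{t_j'}{t_j}\Big)\langle a_j,x^j-y^j\rangle.\tag{2.4}$$

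For $t_j=t_j'$ this calculation applies to any two starting points and shows that $U_j$ is nonexpansive. Taking $s=s'$ and $y=p$, we see that $D_j:=\|x^{j-1}-p\|^2-\|x^j-p\|^2$ is nonnegative, and that $D_j\gtrsim\|a_j\|^2$ for $j<m$. Moreover,

$$\|W_sx-p\|^2=\|x-p\|^2-(1-\beta)\sum_jD_j-\beta(1-\beta)\|a\|^2 .$$

Since $a_m=a-\sum_{j<m}a_j$ and $u=(1-\beta)a$, this proves (a).

Put $Y=\langle u,x-p\rangle+r\|y-p\|$. We have $\sum D_j\le2\langle a,x-p\rangle$, $\ 2\langle a_j,x^j-p\rangle=D_j-\|a_j\|^2$ and $\|y^j-p\|\le\|y-p\|$. Hence $|\langle a_j,x^j-y^j\rangle|\lesssim Y$. Summing (2.4) gives $\langle b-a,x-y\rangle\lesssim|s-s'|Y$. Finally,

$$w-u=(1-\beta')(b-a)+(\beta-\beta')a,$$

and $|\langle a,x-y\rangle|\lesssim Y$. This proves (b). □

**Lemma 2.3** *For each integer $\ell\ge1$, there is an even probability vector $K$ on $\mathbb Z$ with the following properties.*

(a) *For every $k$, $K_j\le c_k\ell^{-1}(1+|j|/\ell)^{-k}$, where $c_k$ is independent of $\ell$.*

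(b) *If $X:\mathbb Z\to H$ is constant outside a finite set and $\bar X=K*X$, then*

$$\ell\sum_n\|\Delta\bar X_n\|\le2\sum_n\|\bar X_{n+\ell}-\bar X_n\|.$$

*Proof* Choose an even Schwartz function $\phi\ge0$ with $\int\phi=1$ and $\operatorname{supp}\hat\phi\subset[-1,1]$. Choose a real Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$ and $\operatorname{supp}\hat\psi\subset[-2,2]$. Put $L=\ell\max\{1,\|\psi'\|_{L^1}\}$, $K_j=\phi(j/L)/L$ and $K_j'=\psi(j/L)/L$.

Part (a) is immediate. Poisson summation gives $\sum K_j=1$ and $K'*K=K$. Since $\|\Delta K'\|_1\le1/\ell$, we get $\|\Delta^2\bar X\|_1\le\|\Delta\bar X\|_1/\ell$. Thus

$$\sum_n\|\ell\,\Delta\bar X_n-(\bar X_{n+\ell}-\bar X_n)\|\le\frac{\ell^2}2\|\Delta^2\bar X\|_1\le\frac\ell2\|\Delta\bar X\|_1,$$

which gives (b). □

The last lemma switches an operator off near its zeros.

**Lemma 2.4** *Let $B:H\to H$ be $\nu$-ism and let $\varrho>0$. Then $B^\varrho:=(B^{-1}+\varrho\,\partial\|\cdot\|)^{-1}$ is everywhere defined and $\nu$-ism. For each $x$, there is $e\in\partial\|\cdot\|(B^\varrho x)$, so that $\|e\|\le1$, with $B^\varrho x=B(x-\varrho e)$. Moreover, $B^\varrho x=0$ if $d(x,B^{-1}0)\le\varrho$.*

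*Proof* The operator $B^{-1}+\varrho\,\partial\|\cdot\|$ is $\nu$-strongly monotone. It is maximal because its second summand has full domain. Hence it is surjective and its inverse is $\nu$-ism. The other assertions follow from the definition, since $\partial\|\cdot\|(0)$ is the unit ball. □

## 3 Algorithm and convergence results

**Algorithm 3.1** Choose $x_0\in H$, step vectors $s_n=(t_{1,n},\dots,t_{m,n},\beta_n)\in\Sigma$, and $\alpha_n\ge0$ with $\sum\alpha_n<\infty$. Let $W_s^\alpha$ denote the sweep $W_s$ with $B_{m-1}$ replaced by $B_{m-1}+\alpha I$. Compute

$$\begin{cases}y_n=W_{s_n}^{\alpha_n}x_n,\\ x_{n+1}=\epsilon_n\gamma\big(\delta_nVx_n+(1-\delta_n)Sx_n\big)+(I-\epsilon_n\mu F)y_n.\end{cases}\tag{3.1}$$

This contains [1, Algorithm 3.1]. In the notation used there, the $t_{j,n}$ are $r_{k,n}$, $\lambda_{i,n}$, $\lambda_n$ and $\sigma_n/(1-\beta_n)$.

**Theorem 3.1** *Let the sweeps satisfy an error bound with exponent $\theta>1$, and let the weights be $\theta$-admissible. Suppose that one of the following holds:*

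(V1) $\sum_n|\Delta s_n|^q<\infty$ *for some* $0<q\le q(\theta)$;

(V2) $\max\{|s_k-s_n|:n\le k\le n+\delta_n^{1-\theta}\}=o(\Lambda_n)$.

*If $\{x_n\}$ is generated by Algorithm 3.1 and $\{Sx_n\}$ is bounded, then $x_n\to x^*$ strongly.*

*Proof* The proof has seven steps.

**Step 1.** We prove boundedness and an energy inequality.

By nonexpansiveness, $\|y_n-W_{s_n}x_n\|\lesssim\alpha_n(1+\|x_n-x^*\|)$. Lemma 2.1 then gives

$$\|x_{n+1}-x^*\|\le\big(1-(\tau-\gamma\rho)\epsilon_n\big)\|x_n-x^*\|+O(\epsilon_n)+O(\alpha_n)(1+\|x_n-x^*\|).$$

Since $\sum\alpha_n<\infty$, the sequence $\{x_n\}$ is bounded. Put $u_n=x_n-W_{s_n}x_n$ and $r_n=r_{s_n}(x_n)$. Then (3.1) becomes

$$x_{n+1}=x_n-u_n-\epsilon_n\big((1-\delta_n)G_Sx_n+\delta_nG_Vx_n\big)+O(\alpha_n+\epsilon_nr_n).\tag{3.2}$$

Fix $p\in\Omega$. Use Lemma 2.2(a) and the monotonicity of $G_S$, and absorb the terms $O(\epsilon_nr_n)$ by Young's inequality. For some $c_1>0$, we obtain

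$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-c_1r_n^2-2\epsilon_n(1-\delta_n)\langle G_Sp,x_n-p\rangle\\&-2\epsilon_n\delta_n\langle G_Vx_n,x_n-p\rangle+O(\epsilon_n^2+\alpha_n).\end{aligned}\tag{3.3}$$

We now set up the averages. Let $J=[n_0,n_1)$ be a window, and put

$$\epsilon=\epsilon_{n_0},\quad\delta=\delta_{n_0},\quad\Lambda=\Lambda_{n_0},\quad L=\frac1{\epsilon\delta},\quad E=1+\sum_Jr_n^2 .$$

Fix $b\in(0,1)$. Let $h=b\delta$ and $\ell=\lceil c_*h^{1-\theta}\rceil$, where $c_*\ge1$ will be chosen in Step 4.

Below, $o(1)$ refers to $n_0\to\infty$, uniformly over windows, with $b$ and $c_*$ fixed. Implied constants do not depend on $J$, $b$ or $c_*$, except in Step 5. Admissibility gives

$$\epsilon h^{-\theta}=o(1),\qquad\epsilon\ell=o(1),\qquad\sum_J(\epsilon_n^2+\alpha_n)=o(1).$$

We take $n_0$ large enough that these quantities are at most one.

Put $X_n=x_n$ for $n\in J$ and $X_n=x^*$ for $n\in\mathbb Z\setminus J$. While $J$ is fixed, we set $u_n,r_n,\epsilon_n$ equal to zero outside $J$, and extend $s_n|_J$ by its two end values. Define $f_n=\Delta X_n+u_n$. By (3.2), and allowing for the two ends of $J$,

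$$\sum\|f_n\|\lesssim1/\delta,\qquad\sum\|f_n\|^2\lesssim1,\qquad\sum\|f_n+\epsilon_nG_SX_n\|\lesssim E.\tag{3.4}$$

Unrestricted sums run over $\mathbb Z$, and a bar denotes convolution with the kernel of Lemma 2.3. Define

$$p_n=P_\Omega\bar X_n,\qquad d_n=\|\bar X_n-p_n\|,\qquad g_n=\sum_jK_j\langle u_{n+j},X_{n+j}-p_n\rangle .$$

Lemma 2.2(a) gives $g_n\ge0$ and $\|\bar u_n\|^2\lesssim g_n$. The sums $D=\sum d_n$ and $\Gamma=\sum g_n$ are finite. Since $\sum|j|K_j\lesssim\ell$, we also have

$$\sum_{n\notin J}\big(\|\bar X_n-x^*\|+\|\bar X_{n+\ell}-x^*\|\big)\lesssim\ell.\tag{3.5}$$

**Step 2.** We prove that

$$\Gamma\lesssim E+\epsilon D.\tag{3.6}$$

The point $p_n$ minimizes $\sum_jK_j\|X_{n+j}-p\|^2$ over $p\in\Omega$. Call the minimum $\Phi_n$; it tends to zero as $|n|\to\infty$. Using $p_n$ as a competitor for $\Phi_{n+1}$, we get

$$2g_n\le\Phi_n-\Phi_{n+1}+2\sum_jK_j\langle f_{n+j},X_{n+j}-p_n\rangle+\sum_jK_j\|f_{n+j}-u_{n+j}\|^2.$$

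Summation and (3.4) yield

$$\Gamma\le-\sum_{n,j}K_j\epsilon_{n+j}\langle G_SX_{n+j},X_{n+j}-\bar X_n\rangle+O(E+\epsilon D).$$

By (2.2), replacing $\epsilon_{n+j}$ by $\epsilon_n$ changes the double sum by $O(\epsilon\ell)$. For each $n$,

$$\sum_jK_j\langle G_SX_{n+j},X_{n+j}-\bar X_n\rangle=\sum_jK_j\langle G_SX_{n+j}-G_S\bar X_n,X_{n+j}-\bar X_n\rangle\ge0.$$

This proves (3.6).

**Step 3.** We prove that

$$\sum\|\bar u_n\|\lesssim\frac{D+Lh}\ell+\frac\Gamma h+\frac1\delta.\tag{3.7}$$

Fix $n$ and put $\phi(x)=\frac12\big(\|x-p_n\|^2-d(x,\Omega)^2\big)$. Its gradient $P_\Omega x-p_n$ is nonexpansive. Also $\phi(\bar X_n)=0$ and $\phi(x)\ge\frac12\|P_\Omega x-p_n\|^2$. By Lemma 2.2(a),

$$\langle p_n-p_k,\bar u_k\rangle=g_k-\sum_jK_j\langle u_{k+j},X_{k+j}-p_n\rangle\le g_k .$$

Since $\Delta\bar X_k=\bar f_k-\bar u_k$, it follows that

$$\phi(\bar X_{k+1})\le\phi(\bar X_k)+O(g_k)+\|p_k-p_n\|\,\|\bar f_k\|+\|\bar f_k\|^2 .$$

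Sum from $k=n$ and solve the resulting quadratic inequality for the maximum of $\|p_k-p_n\|$. This gives

$$\max_{n\le k\le n+\ell}\|p_k-p_n\|\lesssim\Big(\sum_{k=n}^{n+\ell-1}g_k\Big)^{1/2}+\sum_{k=n}^{n+\ell-1}\|\bar f_k\|.$$

Because $\sqrt a\le h+a/h$, we obtain

$$\|\bar X_{n+\ell}-\bar X_n\|\lesssim d_n+d_{n+\ell}+h+\sum_{k=n}^{n+\ell-1}\Big(\frac{g_k}h+\|\bar f_k\|\Big).$$

Sum this over $n\in J$ and use (3.5) for $n\notin J$. Then

$$\sum\|\bar X_{n+\ell}-\bar X_n\|\lesssim D+Lh+\ell\Gamma/h+\ell/\delta .$$

Lemma 2.3(b) and $\bar u=\bar f-\Delta\bar X$ now give (3.7).

**Step 4.** Put $\varsigma_n=\big(\sum_jK_j|s_{n+j}-s_n|^2\big)^{1/2}$. We prove that, with $c_b$ depending on $b$,

$$\epsilon D\lesssim(b+o(1))E+c_b\,\epsilon\delta\sum_{n\in J}(\varsigma_n/\Lambda)^{2/(2\theta-1)}.\tag{3.8}$$

Suppose $d_n>0$. Since $I-W_{s_n}$ is maximal monotone, there is $y$ such that

$$y+d_n^{1-\theta}w=\bar X_n,\qquad w=y-W_{s_n}y.$$

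Its resolvent fixes $p_n$, so $\|y-p_n\|\le d_n$. In particular, $y$ lies in a fixed bounded set. From $d_n\le d(y,\Omega)+d_n^{1-\theta}\|w\|$ and (2.1), we get $\|w\|\gtrsim d_n^\theta$.

Apply Lemma 2.2(b) with $x=X_{n+j}$, $s=s_{n+j}$, $s'=s_n$ and $p=p_n$, and average over $j$. With $e_n=\sum_jK_j|s_{n+j}-s_n|r_{n+j}$, the result is

$$d_n^{\theta+1}\lesssim d_n^{1-\theta}\|w\|^2=\langle w,\bar X_n-y\rangle\lesssim g_n+d_n\|\bar u_n\|+d_ne_n.$$

If $d_n>h$, consider the largest of the three terms on the right. In every case,

$$d_n\lesssim h+h^{-\theta}g_n+h^{1-\theta}\|\bar u_n\|+e_n^{1/\theta}.$$

Sum over $J$ and use (3.5)–(3.7):

$$D\lesssim\ell+Lh+h^{-\theta}(E+\epsilon D)+\frac{h^{1-\theta}}\delta+\frac D{c_*}+\sum_Je_n^{1/\theta}.$$

Fix $c_*$ so large that $D/c_*$ is absorbed on the left. The term $\epsilon h^{-\theta}D$ is absorbed for large $n_0$. Since $\epsilon Lh=b$,

$$\epsilon D\lesssim b+o(1)E+\epsilon\sum_Je_n^{1/\theta}.$$

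Finally, $e_n\le\varsigma_n(K*r^2)_n^{1/2}$. Young's inequality with exponents $2\theta$ and $2\theta/(2\theta-1)$ gives

$$\epsilon e_n^{1/\theta}\le b\,(K*r^2)_n+c_b\,\epsilon\delta\,(\varsigma_n/\Lambda)^{2/(2\theta-1)}.$$

This proves (3.8).

**Step 5.** We prove that the last term of (3.8) is $o(1)$. Constants in this step may depend on $b$, so $\ell\asymp\delta^{1-\theta}$.

Under (V2), subdivision and (2.2) give $|s_{n+j}-s_n|\le o(\Lambda)(1+|j|/\ell)$. Hence $\varsigma_n=o(\Lambda)$ uniformly in $n$, and the claim follows.

Under (V1), we may take $q=q(\theta)$. Minkowski's inequality gives

$$\varsigma_n\le\sum_kw_{k-n}|\Delta s_k|,\qquad w_i=\Big(\sum_{|j|\ge|i|}K_j\Big)^{1/2}.$$

By Lemma 2.3(a), both $\sum w_i$ and $\sum w_i^q$ are $O(\ell)$. Use Young's convolution inequality if $q\ge1$, and subadditivity of $t\mapsto t^q$ if $q<1$. In both cases, $\sum\varsigma_n^q\lesssim\ell^{\max\{1,q\}}$. Since $\chi(q)=0$,

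$$\epsilon\delta\sum_J(\varsigma_n/\Lambda)^q\lesssim Z_{n_0}(q)=(\epsilon/\delta^\theta)^{1+q/2}=o(1).$$

Both numbers in (1.3) exceed $2/(2\theta-1)$, and $\epsilon\delta|J|\lesssim1$. Hölder's inequality proves the claim.

**Step 6.** We prove that

$$E\lesssim1,\qquad Y_J:=\sum_J\epsilon_n(1-\delta_n)\langle G_Sx^*,x^*-x_n\rangle\le o(1).\tag{3.9}$$

The weights in $Y_J$, extended by zero, have total variation $O(\epsilon)$. Moving the convolution onto the weights shows that replacing $x_n$ by $\bar X_n$ changes $Y_J$ by $O(\epsilon\ell)$. Since $x^*\in\Xi$,

$$\langle G_Sx^*,x^*-\bar X_n\rangle\le\|G_Sx^*\|\,d_n .$$

Steps 4 and 5 give $Y_J\lesssim(b+o(1))E$. As $b$ is arbitrary, $Y_J\le o(1)E$. Summing (3.3) with $p=x^*$ gives $c_1E\le O(1)+o(1)E$, and (3.9) follows.

**Step 7.** We prove that $x_n\to x^*$.

First we claim that

$$\sum_J\epsilon_n\delta_n\langle G_Vx^*,x^*-x_n\rangle\le o(1).\tag{3.10}$$

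Otherwise the left side is bounded below by a positive number along a sequence of windows with $n_0\to\infty$. Their masses $\sum_J\epsilon_n\delta_n$ are then bounded away from zero. Along a subsequence, the means $z_J=\sum_J\epsilon_n\delta_nx_n/\sum_J\epsilon_n\delta_n$ converge weakly to some $z$. By (2.1) and (3.9),

$$d(z_J,\Omega)\lesssim\epsilon\delta\sum_Jr_n^{1/\theta}\lesssim(\epsilon\delta)^{1/(2\theta)},$$

so $z\in\Omega$.

For fixed $p\in\Omega$, multiply (3.3) by $\delta_n$ and sum by parts. By (2.2),

$$\sum_J\epsilon_n\delta_n\langle G_Sp,x_n-p\rangle\lesssim\delta .$$

Thus $\langle G_Sp,z-p\rangle\le0$ for all $p\in\Omega$, and Minty's lemma gives $z\in\Xi$. Hence $\langle G_Vx^*,x^*-z\rangle\le0$, a contradiction.

Put $a_n=\|x_n-x^*\|^2$ and $c_2=2(\mu\eta-\gamma\rho)>0$. From (3.3), (3.9) and (3.10), uniformly over windows,

$$a_{n_1}\le a_{n_0}-c_2\sum_J\epsilon_n\delta_na_n+o(1).\tag{3.11}$$

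Partition the indices into windows $[k_i,k_{i+1})$ with masses between $1$ and $2$. For $n$ in such a window, (3.11) applied to subwindows gives $a_n\le a_{k_i}+o(1)$ and $a_{k_{i+1}}\le a_n+o(1)$. Applied to the whole window, it then gives

$$(1+c_2)a_{k_{i+1}}\le a_{k_i}+o(1).$$

Therefore $a_{k_i}\to0$, and so $a_n\to0$. □

**Remark 3.1** Either alternative in (1.2) makes the oscillation on a window $o(\epsilon_n)$. Since $\epsilon_n=o(\Lambda_n)$, condition (1.2) implies (V2) for admissible weights.

Also, if $x_n\to x^*$ and $\|x_n-y_n\|=o(\epsilon_n)$, then (3.1) gives $\Delta x_n=-\epsilon_n(G_Sx^*+o(1))$. As $\sum\epsilon_n=\infty$, this forces $G_Sx^*=0$. Theorem 3.1 has no such restriction.

## 4 Counterexamples and sharpness results

The examples have $m=4$, all $R_j=0$, and $B_3=0$. They are instances of [1, Problem 1.2] with one equilibrium constraint, one inclusion, a trivial split feasibility constraint, and the nonexpansive mapping $T=I-B_4$. We take $\Sigma=[\frac14,\frac34]^5$, with center $s_*$, and $\alpha_n=2^{-n}\epsilon_n^2\delta_n$.

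**Theorem 4.1** *Let $\theta>1$ and $c>0$, and let the weights be $\theta$-admissible with $\liminf\Lambda_n<\infty$. There are an instance of Problem 1.1 in $\mathbb R^5$, with $S$ bounded, and step vectors $s_n\in\Sigma$ such that $x_n\not\to x^*$ for every $x_0$. They can be chosen to have any one of the following properties.*

(a) *The sweeps satisfy an error bound with exponent $\theta$, and*

$$|s_n-s_*|\le c\Lambda_n,\qquad|\Delta s_n|\le c\Lambda_n\delta_n^{\theta-1}\qquad\text{for all }n.$$

(b) *Provided that $\Lambda_n\to0$ and $Z_n(q)\to\infty$ for a given $q>0$: the sweeps satisfy an error bound with exponent $\theta$, $s_n\to s_*$, and $\sum|\Delta s_n|^q\le c$.*

(c) *The step vector is constant, and $\|x-Tx\|\gtrsim d(x,\Omega)^\theta$ on each bounded set.*

*Proof* Identify $\mathbb R^5$ with $\mathbb H\times\mathbb R$, where $\mathbb H$ denotes the quaternions with units $\mathbf i,\mathbf j,\mathbf k$. Write $x=(z,v)$. Left multiplication by a quaternion $a$ multiplies inner products by $|a|^2$, and $\langle az,z\rangle=(\operatorname{Re}a)|z|^2$.

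**Step 1.** We choose the scales.

Take indices $n_1<n_2<\cdots$ along which $\Lambda_n$ is bounded. Put

$$\varrho_j=\epsilon_{n_j},\qquad h_j=\delta_{n_j},\qquad\zeta_j=(\varrho_j/h_j)^{1/2},\qquad\omega_j=c_0h_j^{\theta-1}.$$

Here $c_0>0$ is small in cases (a) and (b), and $c_0=0$ in case (c). We have

$$h_j^{\theta-1}=\Lambda_{n_j}\zeta_j,\qquad\zeta_j^2=o(h_j^{\theta-1}).\tag{4.1}$$

Choose $c_0$ so that $\omega_j\le\zeta_j/4$. Let $J_j$ be a window starting at $n_j$ with mass between $1$ and $2$, so that $|J_j|\asymp1/(\varrho_jh_j)$. After passing to a subsequence, the windows are disjoint and nonadjacent, and

$$\zeta_1\le\tfrac12,\qquad\zeta_{j+1}\le\zeta_j^2,\qquad64h_{j+1}\le\varrho_j.\tag{4.2}$$

These properties survive further thinning.

**Step 2.** We construct the operators.

Put

$$c_{1j}=\zeta_j^2+\zeta_j\mathbf i,\qquad c_{2j}=\zeta_j^2+\zeta_j\mathbf j,\qquad c_{4j}=\zeta_j^2-\zeta_j(\mathbf i+\mathbf j)+\omega_j\mathbf k .$$

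Then $\zeta_j\le|c_{ij}|\le2\zeta_j$, so $z\mapsto c_{ij}z$ is $\frac14$-ism. Apply Lemma 2.4 to this map with radius $\varrho_j$, and call the result $L_{ij}$. It is $\frac14$-ism, vanishes for $|z|\le\varrho_j$, and satisfies

$$|L_{ij}z-c_{ij}z|\le2\zeta_j\varrho_j,\qquad|L_{ij}z|\le4\zeta_j|z|.\tag{4.3}$$

We claim that $L_i=\sum_jL_{ij}$ is inverse strongly monotone with an absolute constant. Let $|z|\ge|z'|$ with $z\ne0$, and put $b_j=L_{ij}z-L_{ij}z'$.

If $|z|\ge5\varrho_j$, then $|L_{ij}z|\ge4|c_{ij}|\varrho_j$. The vectors $e,e'$ supplied by Lemma 2.4 satisfy $|e-e'|\le2|b_j|/|L_{ij}z|$. Hence $|b_j-c_{ij}(z-z')|\le|b_j|/2$, and so $|b_j|\asymp\zeta_j|z-z'|$.

Let $l$ be the first index with $5\varrho_l\le|z|$. By (4.2), $b_j=0$ for $j\le l-2$, and $\sum_{j>l}|b_j|\lesssim|b_l|$. With $b_0=0$, we conclude that

$$|L_iz-L_iz'|^2\lesssim|b_{l-1}|^2+|b_l|^2\le4\langle L_iz-L_iz',z-z'\rangle ,$$

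as claimed.

Next let $\Omega_0=\{0\}\times[-1,\infty)$, let $\mathbb B$ be the closed unit ball, and define

$$Nx=P_{\mathbb B}\big(x+(0,2)\big)-(0,1).$$

This map is $1$-ism and its zero set is $\Omega_0$. Its last coordinate is nonpositive everywhere. For $\|x\|\le1$, that coordinate equals

$$\frac{2+v}{\sqrt{|z|^2+(2+v)^2}}-1\le-\frac{|z|^2}{18}.$$

By Lemma 2.4, $N^{\varrho_j}$ vanishes when $d(x,\Omega_0)\le\varrho_j$, and $\|N^{\varrho_j}x\|\le d(x,\Omega_0)$. Its last coordinate is nonpositive, and for $\|x\|\le\frac12$ it is at most

$$-\tfrac1{18}(|z|-\varrho_j)_+^2.\tag{4.4}$$

Finally, put

$$\psi(t)=\int_{[0,t]\setminus\bigcup_j(\zeta_jh_j,\,h_j)}\min\{1,\sigma\}^{\theta-1}\,d\sigma,\qquad\Psi z=\psi(|z|)\frac z{|z|},\qquad \Psi0=0 .$$

The map $\Psi$ is a $1$-Lipschitz gradient of a convex function, so it is $1$-ism. For a sufficiently small absolute constant $\nu>0$, the following operators are therefore $1$-ism:

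$$B_1x=\nu(L_1z,0),\qquad B_2x=\nu(L_2z,0),$$

$$B_4x=\nu\big(L_4z+\Psi z,\ \min\{v+1,0\}\big)+\nu\sum_j\zeta_j^2N^{\varrho_j}x.$$

All their summands are monotone and vanish on $\Omega_0$. For $p=P_{\Omega_0}x$,

$$\langle B_4x,x-p\rangle\ge\nu\big(\psi(|z|)|z|+\min\{v+1,0\}^2\big).\tag{4.5}$$

Since $\psi>0$ on $(0,\infty)$, it follows that $\Omega=\Omega_0$.

Take $F=I$, $\mu=\gamma=1$, $V=0$ and $Sx=P_{2\mathbb B}(x+(1,0))$. The vector $G_S0=-(1,0)$ is orthogonal to $\Omega$. Thus $0\in\Xi$, and $x^*=0$.

**Step 3.** We verify the error bounds.

Let $u=x-W_sx$, $p=P_\Omega x$ and $d=\|x-p\|$. The point to which $B_4$ is applied has the form $x'=(z',v)$, with $|z|/16\le|z'|\le|z|$.

If $d\le64h_j$, then by (4.2) all terms with scale index less than $j$ vanish throughout the sweep. By (4.3), the quaternion component of $u$ is then

$$(1-\beta)\nu\Big[\big(\zeta_j(t_1-t_4)\mathbf i+\zeta_j(t_2-t_4)\mathbf j+t_4\omega_j\mathbf k\big)z+t_4\Psi z'\Big]+O(\zeta_j^2d+\zeta_j\varrho_j),\tag{4.6}$$

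with an absolute implied constant.

For arbitrary $x$, the last step of the sweep decreases the squared distance to $p$ by at least $t_4(2-t_4)\langle B_4x',x'-p\rangle$. The earlier steps do not increase it. By (4.5),

$$\|u\|d\ge\langle u,x-p\rangle\gtrsim\psi(|z'|)|z'|+\min\{v+1,0\}^2 .$$

If $|\min\{v+1,0\}|\ge|z|$, then $\|u\|\gtrsim d$, which suffices. Otherwise $d\le2|z|$ and $\|u\|\gtrsim\psi(|z'|)$.

If $|z'|$ belongs to none of the intervals $[\zeta_jh_j,2h_j]$, then all of $[|z'|/2,|z'|]$ contributes to $\psi(|z'|)$. Hence $\|u\|\gtrsim d^\theta$ on bounded sets.

If $\zeta_jh_j\le|z'|\le2h_j$, then (4.6) applies and $\zeta_j\varrho_j\le\zeta_j^2|z|$. The quaternion multiplying $z$ has modulus at least $\omega_j/4$, so

$$\omega_j|z|\lesssim\|u\|+\psi(|z'|)+\zeta_j^2|z|\lesssim\|u\|+\zeta_j^2|z|,$$

with absolute constants. In cases (a) and (b), (4.1) lets us absorb the last term by taking $n_1$ large. Thus $\|u\|\gtrsim c_0h_j^{\theta-1}|z|\gtrsim c_0d^\theta$, which proves (2.1).

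In case (c), apply the same three cases to $B_4x$ in place of $u$, with $z'=z$. In the third case, $|c_{4j}|\ge\zeta_j$ gives $\zeta_j|z|\lesssim\|B_4x\|+\zeta_j^2|z|$. Take $n_1$ large. Since $\zeta_j\gtrsim h_j^{\theta-1}$ by (4.1), we obtain $\|x-Tx\|\gtrsim d^\theta$.

**Step 4.** We choose the step vectors.

We need functions $a:\mathbb R\to\mathbb R\mathbf i+\mathbb R\mathbf j$ and $e:\mathbb R\to\mathbb H$ with a common period, with $|a|\le2$ and $e$ Lipschitz, such that

$$e'=-(\mathbf k+a)e\quad\text{a.e.},\qquad\operatorname{Re}e\text{ has positive mean}.\tag{4.7}$$

The *smooth pair* is

$$a(t)=-\mathbf i\cos2t+\mathbf j\sin2t,\qquad e(t)=1+\mathbf i\sin2t+\mathbf j\cos2t .$$

Indeed, $e'=-2a$ and $(\mathbf k+a)e=2a$.

The *switching pair* has period $3\pi/2$. Put $a=0$ on $[0,\pi)$ and $a=\sqrt3\,\mathbf i$ on $[\pi,3\pi/2)$, and solve the equation from $e(0)=\mathbf k$. On each of the two intervals, the solution moves from its initial value to the negative of that value, so it is periodic. The integrals of $\operatorname{Re}e$ over the two intervals are $2$ and $-\frac12$. Thus (4.7) holds.

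Use the switching pair in case (b) with $q<1$, and the smooth pair in the other instances of (a) and (b). Put $s_n=s_*$ outside the windows. For $n\in J_j$, keep $t_{3,n}=t_{4,n}=\beta_n=\frac12$ and define

$$\big(t_{1,n}-\tfrac12\big)\mathbf i+\big(t_{2,n}-\tfrac12\big)\mathbf j=\frac{\omega_j}{2\zeta_j}\,\iota_n\,a(\varpi_jn),\qquad\varpi_j=\frac{\nu\omega_j}4 .\tag{4.8}$$

Here $\iota_n=\min\{1,\omega_j\operatorname{dist}(n,\mathbb Z\setminus J_j)\}$ for the smooth pair, and $\iota_n=1$ for the switching pair. Then $s_n\in\Sigma$. In case (c), take $s_n=s_*$, $\varpi_j=0$, $a=0$, $e=1$ and $\iota_n=1$.

By (4.1), $|s_n-s_*|\lesssim c_0\Lambda_{n_j}$ on $J_j$. For the smooth pair, the increments, including those at the ends of $J_j$, are $O(c_0^2\Lambda_{n_j}h_j^{\theta-1})$. Taking $c_0$ small gives the bounds in (a).

For the switching pair, there are $O(\omega_j|J_j|)$ nonzero increments, each of size $O(\Lambda_{n_j})$. Consequently, for every $q>0$, the contribution of $J_j$ to $\sum|\Delta s_n|^q$ in case (b) is

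$$O\Big(\frac{\Lambda_{n_j}^q\,h_j^{(\theta-1)\max\{1,q\}}}{\varrho_jh_j}\Big)=O\big(1/Z_{n_j}(q)\big).$$

Further thinning makes the total at most $c$. Also $s_n\to s_*$, because $\Lambda_n\to0$.

**Step 5.** Suppose that $x_n=(z_n,v_n)\to0$. We prove that, for large $j$, $|z_n|\gtrsim h_j$ on a fixed positive proportion of $J_j$.

For large $n$ we have $\|x_n\|\le\frac12$ and $d(x_n,\Omega)=|z_n|$. With $u_n=x_n-W_{s_n}x_n$, the iteration reads

$$x_{n+1}=(1-\epsilon_n\delta_n)x_n+\epsilon_n(1-\delta_n)(1,0)-(1-\epsilon_n)u_n+O(\alpha_n).\tag{4.9}$$

By (4.1) and $\theta>1$,

$$\psi(h_j)\le(\zeta_jh_j)^\theta\lesssim\zeta_j^{\theta+1}h_j=o(\varrho_j).$$

Put $M_n=1-\varpi_j(\mathbf k+a(\varpi_jn))$. If $n\in J_j$, $\iota_n=1$ and $|z_n|\le h_j$, then (4.6), (4.8) and (4.9) give

$$z_{n+1}=M_nz_n+\epsilon_n+O(\zeta_j^2|z_n|)+o(\varrho_j).\tag{4.10}$$

Consider a block of $k_j=\lceil\zeta_j^{-2}\rceil$ consecutive steps in $J_j$ on which $\iota_n=1$, and put $e_n=e(\varpi_jn)$. In cases (a) and (b), $\varpi_j\to0$ and $\varpi_jk_j\to\infty$ by (4.1).

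By (4.7), $|e_{n+1}-M_ne_n|=O(\varpi_j^2)$, except at the $O(\varpi_jk_j)$ steps that meet a jump of $a$. At those steps the error is $O(\varpi_j)$. Hence these errors sum to $O(\varpi_j^2k_j)=O(1)$ over the block. In case (c) they vanish. In all cases, $|M_n|^2=1+O(\zeta_j^2)$.

Let $0<b\le1$, and suppose that $|z_n|\le bh_j$ throughout the block, including its final point. Take the inner product of (4.10) with $e_{n+1}$ and sum. The terms $\langle e_n,z_n\rangle$ telescope, and we obtain

$$\sum_{\text{block}}\epsilon_n\operatorname{Re}e_{n+1}\le O(bh_j)+o(h_j).$$

The block has mass $O(h_j^2)$, so $\epsilon_n$ is constant on it up to a factor $1+o(1)$. The average of $\operatorname{Re}e_{n+1}$ over the block tends to the positive mean of $\operatorname{Re}e$. The left side is therefore $\gtrsim\varrho_jk_j\ge h_j$. This is impossible for a sufficiently small fixed $b$ and large $j$.

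Thus every such block contains an index with $|z_n|>bh_j$. Since $W_s$ does not increase the distance to $\Omega$, we also have $|z_{n+1}|\le|z_n|+O(\varrho_j)$ on $J_j$. Away from the beginning of $J_j$, each such index is therefore immediately preceded by $\gtrsim h_j/\varrho_j\asymp k_j$ indices with $|z_n|\ge bh_j/2$.

Only $o(k_j)$ indices have $\iota_n<1$, while $|J_j|/k_j\asymp h_j^{-2}\to\infty$. The assertion follows.

**Step 6.** We reach a contradiction.

The last coordinate of $u_n$ comes only from $B_4$ and is always nonpositive. At the indices found in Step 5, the point $x'$ of Step 3 satisfies $\|x'\|\le\frac12$ and $|z'|\ge bh_j/32$. Since $\varrho_j=o(h_j)$, (4.4) shows that the last coordinate of $-u_n$ is then $\gtrsim\zeta_j^2h_j^2=\varrho_jh_j$.

Sum the last coordinate of (4.9) over $J_j$. The terms $\epsilon_n\delta_nv_n$ and $\alpha_n$ contribute $o(1)$. Since $|J_j|\asymp1/(\varrho_jh_j)$, there is $c_3>0$ such that

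$$\sum_{n\in J_j}\Delta v_n\ge c_3-o(1).$$

This contradicts $v_n\to0$. □

Fix $\theta>1$. Call a condition on the step vectors *sufficient* for given weights if it implies $x_n\to x^*$ for every instance of Problem 1.1 and Algorithm 3.1 in which (2.1) holds and $\{Sx_n\}$ is bounded.

**Corollary 4.1** *Let $\theta>1$.*

(a) *For $q>0$, the condition $\sum|\Delta s_n|^q<\infty$ is sufficient for all $\theta$-admissible weights if and only if $q\le q(\theta)$. In particular, bounded variation is sufficient for all such weights if and only if $\theta\le5$.*

(b) *For $c>0$, the condition $|\Delta s_n|=O(\epsilon_n^c)$ is sufficient for all $\theta$-admissible weights if and only if $c\ge3(\theta-1)/(2\theta)$.*

(c) *Let $\epsilon_n=(n+2)^{-a}$ and $\delta_n=(n+2)^{-b}$, with $0<\theta b<a\le1-b$. For $c\ge0$, the condition $|\Delta s_n|=O(n^{-c})$ is sufficient if and only if*

$$(2\theta-1)b<a\qquad\text{or}\qquad(4\theta-3)b<a+2c .$$

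*Proof* Sufficiency in (a) is Theorem 3.1. If $q>q(\theta)$, then $\chi(q)<0$. Take power weights with $b$ small and $a$ slightly larger than $\theta b$. Then $\Lambda_n\to0$, and $Z_n(q)\to\infty$ by (2.3). Theorem 4.1(b) applies.

For (b) and (c), put

$$\lambda_n^*=\Lambda_n\delta_n^{\theta-1}=\delta_n^{2\theta-3/2}\epsilon_n^{-1/2}.$$

By (2.2), condition (V2) holds if $\Lambda_n\to\infty$ or if $|\Delta s_n|=o(\lambda_n^*)$. If $\Lambda_n\not\to\infty$, Theorem 4.1(a) shows that $|\Delta s_n|=O(\lambda_n^*)$ is not sufficient. This proves (c).

Admissibility gives $\epsilon_n^{3(\theta-1)/(2\theta)}=o(\lambda_n^*)$, which proves sufficiency in (b). For smaller $c$, power weights with $a$ slightly larger than $\theta b$ satisfy $\Lambda_n\to0$ and $\lambda_n^*=O(\epsilon_n^c)$. This proves necessity. □

**Remark 4.1** Take $\theta=6$, $\epsilon_n=(n+2)^{-0.31}$ and $\delta_n=(n+2)^{-0.05}$. These weights satisfy all the requirements on weights in [1, Theorem 3.1]. Theorem 4.1(b) gives a problem on which the method fails from every starting point, although the step sizes converge and have arbitrarily small prescribed total variation. On the same problem, Theorem 3.1 gives convergence for every constant step vector in $\Sigma$. Thus, under (2.1), the first condition in (1.2) can be weakened to bounded variation for all admissible weights precisely when $\theta\le5$.

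## References

1. Ceng, L-C, Pang, C-T, Wen, C-F: Multi-step extragradient method with regularization for triple hierarchical variational inequalities with variational inclusion and split feasibility constraints. J. Inequal. Appl. **2014**, 492 (2014)
2. Cabot, A: Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. SIAM J. Optim. **15**, 555-572 (2005)
3. Maingé, P-E, Moudafi, A: Strong convergence of an iterative method for hierarchical fixed-point problems. Pac. J. Optim. **3**, 529-538 (2007)
4. Ceng, L-C, Ansari, QH, Yao, J-C: Iterative methods for triple hierarchical variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **151**, 489-512 (2011)
5. Kong, Z-R, Ceng, L-C, Ansari, QH, Pang, C-T: Multistep hybrid extragradient method for triple hierarchical variational inequalities. Abstr. Appl. Anal. **2013**, Article ID 718624 (2013)
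6. Sahu, DR, Kang, SM, Sagar, V, Kumar, S: Iterative methods for triple hierarchical variational inequalities and common fixed point problems. Fixed Point Theory Appl. **2014**, 244 (2014)
7. Borwein, JM, Li, G, Tam, MK: Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823
8. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
9. Shafiei, A, Kungurtsev, V, Marecek, J: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version
10. Dvurechensky, P, Marschner, M, Shtern, S, Staudigl, M: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
11. Boţ, RI, Chenchene, E, Csetnek, ER, Hulett, DA: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
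12. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511-1514 (1975)
13. Rabi, II: Space quantization in a gyrating magnetic field. Phys. Rev. **51**, 652-654 (1937)
14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
15. Xu, H-K, Kim, T-H: Convergence of hybrid steepest-descent methods for variational inequalities. J. Optim. Theory Appl. **119**, 185-201 (2003)
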